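\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{mainlemma}{Main Lemma}
\newtheorem*{complemma}{Completion Lemma}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\Not}{\mathit{not}\;}
\newcommand{\COMP}{\mathrm{COMP}}
\newcommand{\num}[1]{\overline{#1}}
\newcommand{\twodots}{\mathinner{\ldotp\ldotp}}

\title{A Direct Proof of the Completion Theorem\\
for Tight Programs with Input and Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
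\maketitle

\begin{abstract}
Fandinno, Lifschitz, L\"uhne, and Schaub showed that the behavior of a tight program with input and output, written in a fragment of the language of \textsc{gringo}, is described exactly by the standard models of its second-order completion.
We give a short, self-contained proof of this theorem, after correcting an error in the translation of division and modulo.
The proof relates both stability and completion to one fixpoint equation, using only the definitions of the propositional reduct and of classical satisfaction.
It needs no stable models of first-order or infinitary formulas, no splitting theorem, and no strong equivalence.
\end{abstract}

\section{Introduction}

This paper belongs to the study of how logic programs relate to classical theories, a subject that begins with Clark's (1978) completion.
Fages (1994) found a condition, now called tightness, under which completion captures the stable models of Gelfond and Lifschitz (1988).
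Fandinno et al.\ (2020) extended his result to programs with arithmetic, input, and auxiliary predicates.
Their Theorem~2 justifies the verification procedure of the system \textsc{anthem}.

The features covered by that theorem can be seen in the program
\begin{equation}\label{ex}
\begin{array}{l}
\{\mathit{on}(\num1\twodots n)\}\leftarrow,\\
\mathit{lit}(X\twodots(X+\num1))\leftarrow \mathit{on}(X),\\
\leftarrow \mathit{needed}(X)\land\Not\mathit{lit}(X).
\end{array}
\end{equation}
It switches on some of $n$ lamps, where lamp~$X$ lights places $X$ and $X+1$, so that every place needing light is lit.
The placeholder~$n$ and the predicate $\mathit{needed}/1$ form the input, $\mathit{on}/1$ is the output, and $\mathit{lit}/1$ is private.
The completion hides $\mathit{lit}/1$ behind an existential quantifier.

The original proof passes from the propositional semantics of programs to stable models of first-order formulas by way of infinitary logic (Truszczy\'nski 2012).
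It reduces two sorts to one, separates the input by the splitting theorem (Ferraris et al.\ 2009), converts the program to a strongly equivalent normal form, and applies the completion theorems of Ferraris et al.\ (2011).
Fandinno et al.\ (2024) prove a generalization to locally tight programs, again through stable models of many-sorted first-order theories.
For programs without input and private symbols, Harrison et al.\ (2017) reduce a similar theorem to a result on infinitary programs.

We show that no intermediate semantics is required.
With a set~$\J$ of atoms we associate a consequence operator~$T_\J$, which treats basic rules, choice rules, constraints, and input facts uniformly.
One lemma says that a stable model satisfies $T_\J(\J)=\J$, and that the converse holds for tight programs.
A second lemma says that the completion and the input together express this same equation.
The theorem follows when the private atoms are dropped.
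The argument is given in full in Appendix~\ref{app} and assumes no earlier result.

\section{Review: Programs}\label{sec:programs}

The language is that of Fandinno et al.\ (2020), with the semantics of Lifschitz et al.\ (2019).

The \emph{precomputed terms} are the numerals~$\num n$ ($n\in\mathbb Z$), the symbolic constants, $\mathit{inf}$, and $\mathit{sup}$.
They carry a fixed total order in which numerals are ordered as integers.
\emph{Terms} are built from precomputed terms and program variables with the binary operation names $+$, $-$, $\times$, $/$, $\backslash$, and~$\twodots$\,.
An \emph{atom} $p(\bt)$, where $\bt$ is a tuple of $n$ terms, has the \emph{predicate symbol}~$p/n$; it is precomputed if all these terms are.
A \emph{body} is a conjunction of \emph{literals} $a$, $\Not a$, $\Not\Not a$, where $a$ is an atom, and of \emph{comparisons} $t_1\prec t_2$, where $\prec$ is one of $=,\neq,<,>,\leq,\geq$.
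Rules come in three kinds:
\[
a\leftarrow\Body\ \text{ (basic rule)},\qquad
\{a\}\leftarrow\Body\ \text{ (choice rule)},\qquad
\leftarrow\Body\ \text{ (constraint)}.
\]
An expression without variables is \emph{ground}.
An \emph{instance} of a rule results from replacing its variables by precomputed terms.

Each operation name~$\circ$ is described by an arithmetic formula $G_\circ(L,M,N)$, read as ``$N$ is a result of applying $\circ$ to the integers $L$ and~$M$'':
\[
\begin{array}{ll}
N=L\circ M & \text{for } +,\ -,\ \times;\\
L\leq N\leq M & \text{for } \twodots\,;\\
\exists K\,(L=M\times N+K\land(\num0\leq K<M\lor M<K\leq\num0)) & \text{for } /;\\
\exists K\,(L=M\times K+N\land(\num0\leq N<M\lor M<N\leq\num0)) & \text{for } \backslash.
\end{array}
\]
The last two formulas describe floor division and its remainder.
A ground term~$t$ has a finite set~$[t]$ of \emph{values}.
If $t$ is precomputed, then $[t]=\{t\}$, and otherwise
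\[
[t_1\circ t_2]=\{\num n : G_\circ(\num l,\num m,\num n)\text{ for some numerals }\num l\in[t_1],\ \num m\in[t_2]\}.
\]
For a ground atom $a=p(t_1,\dots,t_n)$, let $[a]$ be the set of atoms $p(r_1,\dots,r_n)$ with $r_j\in[t_j]$ for all~$j$.

The translation~$\tau$ produces propositional formulas built from precomputed atoms with $\bot,\land,\lor,\to$; we write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$.
On ground literals,
\[
\tau(a)=\bigvee_{A\in[a]}A,\qquad
\tau(\Not a)=\bigvee_{A\in[a]}\neg A,\qquad
\tau(\Not\Not a)=\bigvee_{A\in[a]}\neg\neg A.
\]
A ground comparison $t_1\prec t_2$ becomes $\top$ if $r_1\prec r_2$ for some $r_1\in[t_1]$ and $r_2\in[t_2]$, and $\bot$ otherwise.
Bodies are translated conjunct by conjunct.
A ground rule~$R$ becomes $\tau(\Body)\to\eta_R$, where $\eta_R$ is
\[
\bigwedge_{A\in[a]}A,\qquad \bigwedge_{A\in[a]}(A\lor\neg A),\qquad\text{or}\qquad\bot
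\]
for a basic rule, a choice rule, or a constraint, respectively.
For a set~$\Pi$ of rules, finite or infinite, $\tau\Pi$ consists of the translations of all instances of its rules.

Let $\J$ be a set of precomputed atoms.
The \emph{reduct}~$F^\J$ (Ferraris 2005) is $\bot$ if $\J\not\models F$.
If $\J\models F$, it is $F$ when $F$ is an atom, and $F_1^\J\otimes F_2^\J$ when $F$ is $F_1\otimes F_2$ for a binary connective~$\otimes$.
The set~$\J$ is a \emph{stable model} of~$\Pi$ if it satisfies $(\tau\Pi)^\J=\{F^\J:F\in\tau\Pi\}$ and none of its proper subsets does.

\section{Review: Representing Bodies by Formulas}\label{sec:formulas}

Our first-order formulas have program variables, which range over precomputed terms, and integer variables, which range over numerals.
The object constants are the precomputed terms.
The function constants are $+$, $-$, and~$\times$ on integers.
Predicate symbols and comparison symbols serve as predicate constants.

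For a term~$t$ and a variable~$Z$ not occurring in it, the formula $\val_t(Z)$ is $Z=t$ if $t$ is precomputed or a variable.
If $t$ is $t_1\circ t_2$, it is
\[
\exists LMN\,(\val_{t_1}(L)\land\val_{t_2}(M)\land G_\circ(L,M,N)\land Z=N),
\]
with fresh integer variables $L,M,N$.
For tuples, $\val_\bt(\bZ)$ is the conjunction of the formulas $\val_{t_j}(Z_j)$.
Bodies are represented conjunct by conjunct, using fresh program variables:
\begin{align*}
\tau^B(p(\bt))&\quad\text{is}\quad\exists\bZ\,(\val_\bt(\bZ)\land p(\bZ)),\\
\tau^B(\Not p(\bt))&\quad\text{is}\quad\exists\bZ\,(\val_\bt(\bZ)\land\neg p(\bZ)),\\
\tau^B(\Not\Not p(\bt))&\quad\text{is}\quad\exists\bZ\,(\val_\bt(\bZ)\land\neg\neg p(\bZ)),\\
\tau^B(t_1\prec t_2)&\quad\text{is}\quad\exists Z_1Z_2\,(\val_{t_1}(Z_1)\land\val_{t_2}(Z_2)\land Z_1\prec Z_2).
\end{align*}

Up to logical equivalence, these are the formulas of Fandinno et al.\ (2020), with one necessary correction.
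In the arXiv version of that paper, the clauses for $/$ and~$\backslash$ bound the remainder by the quotient instead of the divisor.
The equation $1=2q+r$ has no integer solution with $0\leq r<q$.
With those clauses, the completion of the fact $p(\num1/\num2)$ would therefore make $p$ empty, although its stable model is $\{p(\num0)\}$.
All our statements refer to the corrected clauses.
The proofs require only that the same~$G_\circ$ be used to define $[t]$ and~$\val_t$, so they apply equally to the rounding toward zero adopted by Fandinno et al.\ (2024).

\section{Main Lemma}\label{sec:main}

Fix a set~$\Pi$ of rules, and let $\HH\subseteq\J$ be sets of precomputed atoms.
A ground body \emph{holds in} $(\HH,\J)$ if each of its conjuncts passes the corresponding test:
\begin{equation}\label{tests}
\begin{array}{ll}
a: & [a]\cap\HH\neq\emptyset;\\
\Not a: & [a]\setminus\J\neq\emptyset;\\
\Not\Not a: & [a]\cap\J\neq\emptyset;\\
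t_1\prec t_2: & r_1\prec r_2\text{ for some }r_1\in[t_1],\ r_2\in[t_2].
\end{array}
\end{equation}
The \emph{yield} of a ground rule~$R$ is
\[
Y_\J(R)=
\begin{cases}
[a] & \text{if $R$ is a basic rule with head $a$},\\
[a]\cap\J & \text{if $R$ is a choice rule with head $\{a\}$},\\
\{\bot\} & \text{if $R$ is a constraint}.
\end{cases}
\]
Since $\bot$ is not an atom, it belongs to neither $\HH$ nor~$\J$.
Define $T_\J(\HH)$ as the union of the yields of all instances of rules of~$\Pi$ whose bodies hold in $(\HH,\J)$.
Only the first test in~\eqref{tests} mentions~$\HH$, and it is monotone in~$\HH$, so
\begin{equation}\label{mono}
T_\J(\HH)\subseteq T_\J(\J).
\end{equation}

For example, take rules~\eqref{ex} with $\num2$ in place of~$n$, and add the fact $\mathit{needed}(\num3)$.
The set $\J=\{\mathit{needed}(\num3),\mathit{on}(\num2),\mathit{lit}(\num2),\mathit{lit}(\num3)\}$ satisfies $T_\J(\J)=\J$.
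The set $\J=\{\mathit{needed}(\num3)\}$ does not, because in that case $\bot\in T_\J(\J)$.

There is a \emph{positive edge} from $p/n$ to~$q/m$ if some rule of~$\Pi$ has $p/n$ in its head and has a body atom with symbol~$q/m$ that is not preceded by \emph{not}.
We call $\Pi$ \emph{tight} if its positive edges form no infinite walk.
When there are finitely many such edges, this is the usual requirement that they form no cycle.

\begin{mainlemma}
Let $\Pi$ be a set of rules and $\J$ a set of precomputed atoms.
\begin{enumerate}
\item[(a)] If $\J$ is a stable model of~$\Pi$, then $T_\J(\J)=\J$.
\item[(b)] If $\Pi$ is tight and $T_\J(\J)=\J$, then $\J$ is a stable model of~$\Pi$.
\end{enumerate}
\end{mainlemma}

This is a different statement from the lemma of the same name in Fandinno et al.\ (2020), which we do not use.

\section{Review: Programs with Input and Output}

\subsection{Syntax}

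An \emph{io-program} $\Omega=(\Pi,\mathit{PH},\mathit{In},\mathit{Out})$ consists of a finite set~$\Pi$ of rules, a finite set~$\mathit{PH}$ of symbolic constants (\emph{placeholders}), and disjoint finite sets $\mathit{In}$ and~$\mathit{Out}$ of predicate symbols (\emph{input} and \emph{output} symbols).
No input symbol may occur in a head.
Input and output symbols are \emph{public}, and the remaining predicate symbols of~$\Pi$ are \emph{private}; the same adjectives apply to atoms.
An \emph{atom of}~$\Omega$ is a precomputed atom that is public or private.
The set of input atoms in~$\J$ is written~$\J^{in}$.
We call $\Omega$ \emph{tight} if $\Pi$ is tight.

\subsection{Semantics}

An \emph{input} for~$\Omega$ is a pair $(\bv,\bi)$.
Here $\bv$ maps each placeholder to a precomputed term that is not a placeholder, and $\bi$ is a set of precomputed input atoms without placeholders.
To form $\Omega(\bv,\bi)$, replace each placeholder~$c$ in the terms of~$\Pi$ by~$\bv(c)$, and add the members of~$\bi$ as \emph{facts}, that is, as basic rules with empty bodies.
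An \emph{io-model} of~$\Omega$ for $(\bv,\bi)$ is the set of public atoms of a stable model of $\Omega(\bv,\bi)$.

A set~$\J$ of atoms of~$\Omega$ determines a \emph{standard} interpretation~$\J^\bv$.
Its two universes are the precomputed terms and the numerals.
A placeholder~$c$ denotes $\bv(c)$, and any other precomputed term denotes itself.
Arithmetic is interpreted as usual, comparisons follow the fixed order, and the extent of~$p/n$ is $\{\br:p(\br)\in\J\}$.\footnote{Fandinno et al.\ (2020) list the truth values of predicates only for arguments that are not placeholders. The reading given here is the one used in their proofs and in Fandinno et al.\ (2024, Section~2.3).}

\section{Completion and Tightness}

\subsection{Completion}

Let $p/n$ be an output or private symbol of~$\Omega$, and let $\bV$ be a tuple of $n$ distinct fresh program variables.
A rule~$R$ of~$\Pi$ with $p/n$ in the head is represented by the formula
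\[
F_R=
\begin{cases}
\tau^B(\Body)\land\val_\bt(\bV) & \text{if $R$ is } p(\bt)\leftarrow\Body,\\
\tau^B(\Body)\land p(\bV)\land\val_\bt(\bV) & \text{if $R$ is } \{p(\bt)\}\leftarrow\Body.
\end{cases}
\]
The \emph{completed definition} of~$p/n$ is
\begin{equation}\label{cdef}
\forall\bV\,\Bigl(p(\bV)\leftrightarrow\bigvee_R\exists\bU_R\,F_R\Bigr),
\end{equation}
where $R$ ranges over these rules and $\bU_R$ lists the variables of~$R$.
If there are no such rules, the disjunction is~$\bot$.
A constraint $\leftarrow\Body$ is represented by the universal closure of $\neg\tau^B(\Body)$.
Let $C_\Omega$ be the conjunction of the completed definitions of all output and private symbols and the representations of all constraints.

\begin{complemma}
Let $(\bv,\bi)$ be an input for an io-program~$\Omega$, let $\J$ be a set of atoms of~$\Omega$, and let $T_\J$ be the operator of $\Omega(\bv,\bi)$.
Then $T_\J(\J)=\J$ iff $\J^\bv\models C_\Omega$ and $\J^{in}=\bi$.
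\end{complemma}

The \emph{completion} $\COMP(\Omega)$ is obtained from~$C_\Omega$ by turning the private symbols into predicate variables and quantifying them existentially.
To choose values for these variables is to choose a set of private atoms.
Thus, for any set~$\I$ of precomputed public atoms,
\begin{equation}\label{hide}
\I^\bv\models\COMP(\Omega)\quad\text{iff}\quad
\begin{array}{l}
\J^\bv\models C_\Omega\text{ for some set $\J$ of atoms of $\Omega$}\\
\text{whose public atoms form $\I$.}
\end{array}
\end{equation}

\begin{theorem}\label{th1}
Let $(\bv,\bi)$ be an input for an io-program~$\Omega$.
Every io-model~$\I$ of~$\Omega$ for this input satisfies the conditions $\I^\bv\models\COMP(\Omega)$ and $\I^{in}=\bi$.
\end{theorem}

\subsection{Tight Programs}

Under tightness, these two conditions are also sufficient.

\begin{theorem}\label{th2}
Let $(\bv,\bi)$ be an input for a tight io-program~$\Omega$, and let $\I$ be a set of precomputed public atoms.
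Then $\I$ is an io-model of~$\Omega$ for $(\bv,\bi)$ iff $\I^\bv\models\COMP(\Omega)$ and $\I^{in}=\bi$.
\end{theorem}

With the correction from Section~\ref{sec:formulas}, these are Theorems 1 and~2 of Fandinno et al.\ (2020).
Their assumption that $\I$ contains no placeholders is not needed here, and $\bi$ may be infinite.

\section{Conclusions}

The completion theorem for tight io-programs has been reduced to two elementary steps.
First, we computed which subsets of~$\J$ satisfy the reduct, and obtained the Main Lemma from the answer.
Second, we read the completion as an equation between two sets of atoms.
Input facts take part in that equation like any other rules, so nothing has to be split off.
Sorts and placeholders matter only when a term is evaluated.

The ideas behind these steps are classical; our contribution is to apply them to io-programs directly.
The operator descends from that of van Emden and Kowalski (1976), in the two-argument form surveyed by Fitting (2002).
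The link between its fixpoints, supported models, and completion goes back to Apt et al.\ (1988).
Part~(b) of the Main Lemma is the well-foundedness argument behind Fages' theorem (Fages 1994; Erdem and Lifschitz 2003).
The properties of the reduct in Appendix~\ref{app:main} are those of the logic of here-and-there (Ferraris 2005).
Claims \eqref{val} and~\eqref{body} in Appendix~\ref{app:comp} are versions, with placeholders, of Propositions 1 and~2 of Lifschitz et al.\ (2019).
The work closest in method is that of Heuer (2025, Chapter~3), who also argues from the propositional reduct.
He characterizes stable models as well-supported models in order to study ordered completion; our argument does not construct an order of derivation.

We have not reproved the other results of Fandinno et al.\ (2020), namely the first-order characterization of stable models and the theorem on private recursion, nor the extension to locally tight programs.
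A natural next question is how far the same method reaches for programs with aggregates.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Apt, K., Blair, H., and Walker, A. 1988. Towards a theory of declarative knowledge. In \emph{Foundations of Deductive Databases and Logic Programming}, 89--148.
\item Clark, K. 1978. Negation as failure. In \emph{Logic and Data Bases}, 293--322.
\item Erdem, E. and Lifschitz, V. 2003. Tight logic programs. \emph{Theory and Practice of Logic Programming} 3, 499--518.
\item Fages, F. 1994. Consistency of Clark's completion and existence of stable models. \emph{Journal of Methods of Logic in Computer Science} 1, 51--60.
\item Fandinno, J., Lifschitz, V., L\"uhne, P., and Schaub, T. 2020. Verifying tight logic programs with anthem and Vampire. \emph{Theory and Practice of Logic Programming} 20. arXiv:2008.02025.
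\item Fandinno, J., Lifschitz, V., and Temple, N. 2024. Locally tight programs. \emph{Theory and Practice of Logic Programming}. arXiv:2204.10789.
\item Ferraris, P. 2005. Answer sets for propositional theories. In \emph{Proceedings of LPNMR}, 119--131.
\item Ferraris, P., Lee, J., and Lifschitz, V. 2011. Stable models and circumscription. \emph{Artificial Intelligence} 175, 236--263.
\item Ferraris, P., Lee, J., Lifschitz, V., and Palla, R. 2009. Symmetric splitting in the general theory of stable models. In \emph{Proceedings of IJCAI}, 797--803.
\item Fitting, M. 2002. Fixpoint semantics for logic programming: a survey. \emph{Theoretical Computer Science} 278, 25--51.
\item Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In \emph{Proceedings of ICLP/SLP}, 1070--1080.
\item Harrison, A., Lifschitz, V., and Raju, D. 2017. Program completion in the input language of GRINGO. \emph{Theory and Practice of Logic Programming} 17. arXiv:1707.05848.
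\item Heuer, J. 2025. \emph{Ordered Completion for Non-Locally Tight mini-gringo Programs}. Master's thesis, University of Potsdam. arXiv:2504.14252.
\item Lifschitz, V., L\"uhne, P., and Schaub, T. 2019. Verifying strong equivalence of programs in the input language of gringo. In \emph{Proceedings of LPNMR}, 270--283.
\item Truszczy\'nski, M. 2012. Connecting first-order ASP and the logic FO(ID) through reducts. In \emph{Correct Reasoning}, 543--559.
\item van Emden, M. and Kowalski, R. 1976. The semantics of predicate logic as a programming language. \emph{Journal of the ACM} 23, 733--742.
\end{list}

\appendix
\section{Proofs}\label{app}

\subsection{Main Lemma}\label{app:main}

We first show that, for every $\HH\subseteq\J$,
\begin{equation}\label{key}
\HH\models(\tau\Pi)^\J\quad\text{iff}\quad T_\J(\J)\subseteq\J\ \text{ and }\ T_\J(\HH)\subseteq\HH.
\end{equation}
Write $\HH\models_\J F$ for $\HH\models F^\J$.
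This condition implies $\J\models F$, since otherwise $F^\J$ is~$\bot$.
The definition of the reduct therefore gives:
\begin{enumerate}
\item[(i)] $\HH\models_\J A$ iff $A\in\HH$, for an atom~$A$; and $\HH\not\models_\J\bot$;
\item[(ii)] $\models_\J$ treats $\land$ and $\lor$ classically;
\item[(iii)] $\HH\models_\J F\to G$ iff $\J\models F\to G$ and, if $\HH\models_\J F$, then $\HH\models_\J G$;
\item[(iv)] $\HH\models_\J\neg F$ iff $\J\not\models F$ (a special case of~(iii)).
\end{enumerate}
By induction using (i)--(iii), $\J\models_\J F$ is the same as $\J\models F$.

Let $R$ be an instance of a rule of~$\Pi$, with translation $\tau(\Body)\to\eta_R$.
By (i), (ii), and (iv),
\begin{align*}
\HH\models_\J\tau(\Body)&\quad\text{iff}\quad\Body\text{ holds in }(\HH,\J),\\
\HH\models_\J\eta_R&\quad\text{iff}\quad Y_\J(R)\subseteq\HH.
\end{align*}
In the second line, for a choice rule, $\HH\models_\J A\lor\neg A$ says that $A\in\HH$ or $A\notin\J$; for a constraint, both sides are false.
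Taking $\HH=\J$ in these two lines describes classical satisfaction by~$\J$.
By~(iii), $\HH\models_\J\tau R$ thus amounts to two conditions:
\begin{itemize}
\item if $\Body$ holds in $(\J,\J)$, then $Y_\J(R)\subseteq\J$;
\item if $\Body$ holds in $(\HH,\J)$, then $Y_\J(R)\subseteq\HH$.
\end{itemize}
Requiring them for all~$R$ gives~\eqref{key}.

\begin{proof}[Proof of (a)]
Let $\HH=T_\J(\J)$.
Since $\J$ satisfies the reduct, \eqref{key} gives $\HH\subseteq\J$.
By~\eqref{mono}, $T_\J(\HH)\subseteq\HH$.
So $\HH$ satisfies the reduct, by~\eqref{key}, and the minimality of~$\J$ forces $\HH=\J$.
\end{proof}

\begin{proof}[Proof of (b)]
By~\eqref{key}, $\J$ satisfies the reduct.
Let $\HH$ be a proper subset of~$\J$.
By tightness, there is an atom $A\in\J\setminus\HH$ whose predicate symbol has no positive edge to the symbol of any atom in $\J\setminus\HH$.
Since $A\in T_\J(\J)$, it lies in the yield of an instance~$R$ whose body holds in $(\J,\J)$.

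Let $b$ be a body atom of~$R$ that is not preceded by \emph{not}.
There is a positive edge from the symbol of~$A$ to that of~$b$, so $[b]$ is disjoint from $\J\setminus\HH$.
Hence $[b]\cap\HH=[b]\cap\J\neq\emptyset$.
The other tests in~\eqref{tests} do not involve~$\HH$, so the body of~$R$ holds in $(\HH,\J)$.
Thus $A\in T_\J(\HH)\setminus\HH$, and by~\eqref{key}, $\HH$ does not satisfy the reduct.
\end{proof}

\subsection{Completion Lemma}\label{app:comp}

\begin{proof}
Let $\theta$ assign to each variable a value of its sort.
For a term, body, or rule~$E$, let $E^\theta$ be the result of simultaneously replacing each placeholder~$c$ by~$\bv(c)$ and each variable~$X$ by~$\theta(X)$.
The instances of the rules of $\Omega(\bv,\bi)$ are exactly the facts~$\bi$ and the rules~$R^\theta$ with $R\in\Pi$.

By induction on the term~$t$,
\begin{equation}\label{val}
\J^\bv,\theta\models\val_t(Z)\quad\text{iff}\quad\theta(Z)\in[t^\theta].
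\end{equation}
Indeed, if $t$ is precomputed or a variable, then it denotes~$t^\theta$, and $[t^\theta]=\{t^\theta\}$.
If $t$ is $t_1\circ t_2$, then, by the induction hypothesis, the left side says that $\theta(Z)$ is a numeral~$\num n$ with $G_\circ(\num l,\num m,\num n)$ for some $\num l\in[t_1^\theta]$ and $\num m\in[t_2^\theta]$.
This is the definition of the right side.

By~\eqref{val}, the four clauses defining~$\tau^B$ express the four tests~\eqref{tests} with $\HH=\J$.
Hence
\begin{equation}\label{body}
\J^\bv,\theta\models\tau^B(\Body)\quad\text{iff}\quad\Body^\theta\text{ holds in }(\J,\J).
\end{equation}

Every element of $\J\cup T_\J(\J)$ is an output or private atom, an input atom, or~$\bot$.
We compare the two sets on each kind of element.

\emph{Output and private atoms.}
Let $p/n$ be an output or private symbol, let $R\in\Pi$ have $p/n$ in its head, and let $\theta(\bV)=\br$.
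By \eqref{val} and~\eqref{body}, $F_R$ is true under~$\theta$ iff the body of~$R^\theta$ holds in $(\J,\J)$ and $p(\br)\in Y_\J(R^\theta)$.
For a choice rule, the conjunct $p(\bV)$ accounts for the intersection with~$\J$.
As the values of~$\bU_R$ vary, we obtain all the instances~$R^\theta$, and no fact in~$\bi$ has the symbol~$p/n$.
The disjunction in~\eqref{cdef} is therefore true at~$\br$ iff $p(\br)\in T_\J(\J)$.
So $\J^\bv$ satisfies the completed definition of~$p/n$ iff $\J$ and $T_\J(\J)$ have the same atoms with this symbol.

\emph{Input atoms.}
No head in~$\Pi$ contains an input symbol, so the input atoms of $T_\J(\J)$ are exactly the members of~$\bi$.
Thus $\J^{in}=\bi$ iff $\J$ and $T_\J(\J)$ have the same input atoms.

\emph{The element $\bot$.}
It is not in~$\J$.
By~\eqref{body}, $\J^\bv$ satisfies the representations of all constraints iff no instance of a constraint has a body that holds in $(\J,\J)$, that is, iff $\bot\notin T_\J(\J)$.

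Together, the three comparisons prove the lemma.
\end{proof}

\subsection{Theorem~\ref{th1}}

\begin{proof}
Let $\J$ be a stable model of $\Omega(\bv,\bi)$ whose public atoms form~$\I$.
By part~(a) of the Main Lemma, $\J=T_\J(\J)$; in particular, $\J$ consists of atoms of~$\Omega$.
The Completion Lemma gives $\J^\bv\models C_\Omega$ and $\J^{in}=\bi$.
Hence $\I^\bv\models\COMP(\Omega)$ by~\eqref{hide}, and $\I^{in}=\J^{in}=\bi$.
\end{proof}

\subsection{Theorem~\ref{th2}}

\begin{proof}
One direction is Theorem~\ref{th1}.
For the other, assume that $\I^\bv\models\COMP(\Omega)$ and $\I^{in}=\bi$, and take $\J$ as in~\eqref{hide}.
Then $\J^{in}=\bi$, so $T_\J(\J)=\J$ by the Completion Lemma.
Replacing placeholders and adding facts creates no positive edges, so $\Omega(\bv,\bi)$ is tight.
By part~(b) of the Main Lemma, $\J$ is a stable model of $\Omega(\bv,\bi)$.
Its public atoms form~$\I$, which is therefore an io-model.
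\end{proof}

\end{document}
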